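# RATES OF CONVERGENCE FOR THE SLOPE OF REGRESSION M-ESTIMATORS WITH NON-IDENTIFIABLE INTERCEPTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study M-estimators with a convex Lipschitz loss in linear regression when the location criterion is minimal on a whole interval and grows quadratically at its ends. The leading case is least absolute deviation regression with a gap in the error density at the median. The data are i.i.d., the parameter set is compact, and the covariates are independent of the errors, have finite variance and are unbounded in every direction. We show that the slope estimator converges in law at the rate $n^{-1/2}$. For one intercept we prove matching upper and lower almost sure bounds, which show that the classical law of the iterated logarithm fails for every such design. For normal covariates and $k$ randomly assigned groups with separate intercepts, the mean squared error of the slope has exact order $(\log n)^{-1-k/2}$. The almost sure rate is then $(\log n)^{-1/2}$ if $k\le4$, and $n^{-1/2+o(1)}$ if $k\ge5$.

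*Key words and phrases:* M-estimators, non-unique median, law of the iterated logarithm, integral test, non-identifiable models.

## 1. Introduction

The aim of this paper is to determine how fast the slope of a regression M-estimator converges when the limit problem does not determine the intercept. The question arises from Example 7 of Lachout, Liebscher and Vogel (2005). There a line $ax+b$ is fitted by least absolute deviations, the errors are uniform on $[-1,-\frac12)\cup[\frac12,1)$, and the covariate has an everywhere positive density. The limit problem has the solution set $\{a_0\}\times[b_0-\frac12,b_0+\frac12]$, and their general theorem shows that the slope estimator $\hat a_n$ is strongly consistent. The slope is identified only because a tilted line leaves the gap at extreme values of the covariate. No rate is given, and it is not clear whether one should expect a parametric rate or a very slow one. It turns out that both occur.

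For a unique median with positive density, asymptotic normality is due to Bassett and Koenker (1978), and Pollard (1991) gave a proof by convexity. Knight (1998) obtained limit laws under general conditions on the error distribution near the median, in a setting where all coefficients are estimated consistently. Almost sure rates for M-estimators in identifiable models were derived by Arcones (1994) and by He and Wang (1995).

Less is known for non-unique minimisers. Feldman and Tucker (1966) proved that a sample quantile oscillates between the ends of the quantile interval. Shapiro (1991) found the limit law of the optimal value, and Blanchard and Jaffe (2022) determined the tolerances for which approximate Fréchet means recover the whole solution set. Banholzer, Fliege and Werner (2022) and Nguyen, Westerhout and Guo (2026) gave upper bounds, almost surely and in mean, for the error of empirical minimisers. These bounds need the limit criterion to grow at least like a power of the distance to the solution set. In our problem quadratic growth always fails, and for normal covariates every power fails. Rates which depend on the tails of a covariate are known from identification at infinity (cf. Khan and Tamer (2010)). There the tails affect the rate in probability, which is not the case here.

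We allow a general convex Lipschitz loss, a vector of covariates and $k$ group intercepts. Under the assumptions of Section 2 we obtain the following results.

(i) $\sqrt n(\hat a_n-a_0)$ has a limit law, and the intercepts converge in law to a random vertex of the solution set.

(ii) For $k=1$ there is a law of the iterated logarithm whose rate depends on the design. It is always slower than the classical rate and can be arbitrarily slow.

(iii) For designs with Weibull-type tails, an integral test decides whether the almost sure rate is logarithmic or $n^{-1/2+o(1)}$. We also find exact asymptotics for all absolute moments of $\hat a_n-a_0$ and for the tail of the limit law.

In the example above with a standard normal covariate, $\sqrt n(\hat a_n-a_0)$ thus converges in law, while

$$\limsup_{n\to\infty}\sqrt{\log n}\,|\hat a_n-a_0|=\frac12\quad\text{a.s.},\qquad \mathbb E(\hat a_n-a_0)^2\sim\frac1{2\pi(\log n)^{3/2}}. \tag{1.1}$$

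The mechanism is simple. Usually the surplus of errors of one sign presses the fitted line against one edge of the gap, and this edge fixes the slope. When the signs nearly balance, the line is free to tilt. With $k$ groups, $k$ random walks have to be small at the same time, which brings in the test of Dvoretzky and Erdős (1951).

Section 2 contains the model and some basic relations. Results (i), (ii) and (iii) are proved in Sections 3, 4 and 5, respectively. Two lemmas on random walks are placed in the Appendix.

## 2. The model and basic relations

We consider the regression model

$$Y_i=a_0^TX_i+b_{0,J_i}+Z_i\qquad(i=1,2,\dots).$$

The variables $X_i,J_i,Z_i$ are all independent and are copies of $X\in\mathbb R^d$, $J\in\{1,\dots,k\}$ and $Z\in\mathbb R$, where $p_j=\mathbb P\{J=j\}>0$. Let $V\in\mathbb R^{d+k}$ consist of $X$ followed by the $J$-th unit vector of $\mathbb R^k$, and define $V_i$ likewise. We write $\theta=(a,b)$ and $\theta_0=(a_0,b_0)$. The Euclidean norm is $|\cdot|$, the $\ell_1$-norm is $\|\cdot\|$, and $C$ denotes positive constants which may change from place to place.

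Let $\rho$ be a convex function whose right derivative $s=\partial^+\rho$ satisfies $|s|\le L$. Put

$$M(v)=\mathbb E\big(\rho(Z-v)-\rho(Z)\big),\qquad f(\theta)=\mathbb E M\big((\theta-\theta_0)^TV\big).$$

**CONDITION $\mathcal M$.** The function $M$ is differentiable, $\operatorname{argmin}M=[-h,h]$ with $h>0$, $\sigma^2:=\mathbb Es^2(Z)>0$, and

$$\lim_{t\downarrow0}t^{-1}|M'(e(h+t))|=\lambda_e\in(0,\infty)\qquad\text{for } e=\pm1 .$$

**CONDITION $\mathcal D$.** $\mathbb EX=0$, $\mathbb EXX^T$ is the identity matrix, and $\mathbb P\{u^TX>x\}>0$ for all unit vectors $u$ and all $x\in\mathbb R$.

The symmetry of the interval and the standardisation of $X$ can be achieved by reparametrisation. For $\rho(z)=|z|$, Condition $\mathcal M$ says that $Z$ has a continuous distribution function which equals $\frac12$ on $[-h,h]$ and has finite positive outer derivatives at $\pm h$. The quantile loss and Huber's loss are admitted as well. Since $M'$ is monotone and bounded, Condition $\mathcal M$ gives

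$$C^{-1}\min\{1,(|v|-h)_+\}\le|M'(v)|\le C\min\{1,(|v|-h)_+\}. \tag{2.1}$$

Let $\Psi=\{a_0\}\times(b_0+[-h,h]^k)$. Throughout, $\Theta$ is a compact set containing $\Psi$ in its interior, and $\hat\theta_n=(\hat a_n,\hat b_n)$ is any measurable minimiser of $\sum_{i\le n}\rho(Y_i-\theta^TV_i)$ over $\Theta$.

In all lemmas and proofs we take $\theta_0=0$, which is no loss of generality. Define

$$R(z,v)=\rho(z-v)-\rho(z)+vs(z),\qquad \xi(z,v)=s(z)-s(z-v).$$

The function $R(z,\cdot)$ is convex and nonnegative. Its left derivative $\xi(z,\cdot)$ satisfies $|\xi|\le2L$ and $v\xi(z,v)\ge0$. Let

$$W_n=(T_n,S_n)=\sum_{i=1}^ns(Z_i)V_i,\qquad T_n\in\mathbb R^d,\quad S_n\in\mathbb R^k .$$

Then $\hat\theta_n$ minimises over $\Theta$ the convex function

$$F_n(\theta)=\sum_{i=1}^n\big(\rho(Z_i-\theta^TV_i)-\rho(Z_i)\big)=-\theta^TW_n+\sum_{i=1}^nR(Z_i,\theta^TV_i). \tag{2.2}$$

**LEMMA 2.1.** *Let Conditions $\mathcal M$ and $\mathcal D$ be satisfied.*

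(a) *$\mathbb Es(Z)=0$, $M(v)=\mathbb ER(Z,v)$ and $M'(v)=\mathbb E\xi(Z,v)$. Almost surely, $R(Z,\cdot)$ vanishes on $[-h,h]$.*

(b) *$\operatorname{argmin}f=\Psi$ and $\operatorname{dist}(\hat\theta_n,\Psi)\to0$ a.s. In particular, almost surely $\hat\theta_n$ minimises $F_n$ on $\mathbb R^{d+k}$ for all large $n$.*

**PROOF.** (a) The function $M$ vanishes on $[-h,h]$, and its left derivative at zero is $-\mathbb Es(Z)$. Hence $\mathbb Es(Z)=0$, and the formulas for $M$ and $M'$ follow. The nonnegative variables $R(Z,\pm h)$ have mean zero, so convexity gives the last claim.

(b) We have $f\ge0$, with equality if and only if $|\theta^TV|\le h$ a.s. By Condition $\mathcal D$ this means $\theta\in\Psi$. Almost surely the convex functions $F_n/n$ converge to $f$ on a dense set, hence uniformly on $\Theta$. This yields the convergence of $\hat\theta_n$, which is also a case of Corollary 2.1 in Lachout *et al.* (2005). Finally, an interior minimiser of a convex function is a global one. □

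By (2.1), $f(a,0)\le C|a|^2\,\mathbb E|X|^2I(|X|>h/|a|)$. This is $o(|a|^2)$ as $a\to0$, and it is smaller than every power of $|a|$ if $X$ has all moments. Thus the growth conditions mentioned in the Introduction are violated.

## 3. The limit distribution

Let $T\in\mathbb R^d$ and $S\in\mathbb R^k$ be independent centred normal vectors with covariance matrices $\sigma^2I$ and $\sigma^2\operatorname{diag}(p_1,\dots,p_k)$. We denote the coordinates of $S$ by $S^{(j)}$, and the vector of their signs by $e=(e_1,\dots,e_k)$. For $a\in\mathbb R^d$ and $c\in\mathbb R^k$ put

$$G_e(a,c)=\frac12\sum_{j=1}^kp_j\lambda_{e_j}\int(c_j+e_ja^Tx)_+^2\,\mathrm dP_X(x),$$

$$H(a,c)=G_e(a,c)-a^TT-\sum_{j=1}^kc_j|S^{(j)}|,$$

where $P_X$ is the distribution of $X$.

**THEOREM 3.1.** *Suppose that Conditions $\mathcal M$ and $\mathcal D$ are satisfied. Then almost surely $H$ has a unique minimiser $(A,c^*)$, and $A\ne0$. Moreover,*

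$$\big(\sqrt n(\hat a_n-a_0),\ \hat b_n-b_0\big)\longrightarrow(A,he)\qquad\text{in distribution.}$$

*Remark 1.* The limit of $\hat b_n$ is uniformly distributed on the vertices of the cube $b_0+[-h,h]^k$. So the intercept estimator is inconsistent, as Lachout *et al.* (2005) expected.

**PROOF.** The function $G_e$ is convex, nonnegative and positively homogeneous of degree two. By Condition $\mathcal D$ it vanishes only if $a=0$ and all $c_j\le0$. At such points, apart from the origin, the linear part of $H$ is positive provided that all $S^{(j)}\neq0$. Hence $H$ tends to infinity along every ray and attains its minimum.

This also shows that the conjugate function $G_e^*$ is finite on $\mathbb R^d\times(0,\infty)^k$, so that it is differentiable almost everywhere there. The minimisers of $H$ form the subdifferential of $G_e^*$ at $(T,|S^{(1)}|,\dots,|S^{(k)}|)$. This vector has a density, and uniqueness follows.

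With $\omega_j(x)=p_j\lambda_{e_j}(c_j^*+e_jA^Tx)_+$, the first order conditions read

$$\int\omega_j\,\mathrm dP_X=|S^{(j)}|\quad(j=1,\dots,k),\qquad\sum_{j=1}^ke_j\int x\,\omega_j(x)\,\mathrm dP_X(x)=T. \tag{3.1}$$

If $A=0$, the $\omega_j$ are constant and $T=0$. This event has probability zero.

For the convergence we use the convexity method of Pollard (1991) and Knight (1998) at each vertex of $\Psi$. Fix a sign vector $e$ and a point $(a,c)$, and let $w_i=c_{J_i}+e_{J_i}a^TX_i$ and

$$G_{n,e}(a,c)=\sum_{i=1}^nR\big(Z_i,e_{J_i}(h+w_i/\sqrt n)\big).$$

We have $M(\pm(h+t))\le Ct^2$ and $R(Z,\pm(h+t))\le2L|t|$. By Condition $\mathcal M$ and dominated convergence,

$$\mathbb EG_{n,e}(a,c)\to G_e(a,c),\qquad \operatorname{Var}G_{n,e}(a,c)\le C\,\mathbb E\,w_1^2\min\{1,|w_1|/\sqrt n\}\to0 .$$

By convexity, $G_{n,e}\to G_e$ in probability, uniformly on compact sets, for each of the $2^k$ sign vectors.

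Now let $e(n)$ be the sign vector of $S_n$, with the sign of zero taken as $1$. Substituting $b_j=e_j(n)(h+c_j/\sqrt n)$ in (2.2), we get

$$F_n(a/\sqrt n,b)+h\|S_n\|=G_{n,e(n)}(a,c)-\frac{a^TT_n}{\sqrt n}-\sum_{j=1}^kc_j\frac{|S_n^{(j)}|}{\sqrt n}.$$

By the central limit theorem the right hand side converges in distribution to $H$, locally uniformly and jointly with $e(n)$. If convex functions converge locally uniformly to a function with a unique minimiser, then their minimisers converge to it. The continuous mapping theorem and Lemma 2.1(b) complete the proof. □

## 4. A law of the iterated logarithm for one intercept

In this section $k=1$. The function $f$ is continuously differentiable, and its gradient vanishes exactly on $\Psi$. We introduce

$$\ell_n=\sigma\sqrt{\frac{2\log\log n}{n}},\qquad r(t)=\max\{|a-a_0|:\ (a,b)\in\Theta,\ |\nabla f(a,b)|\le t\}.$$

**THEOREM 4.1.** *Suppose that $k=1$ and that Conditions $\mathcal M$ and $\mathcal D$ are satisfied. Then for every $\varepsilon\in(0,1)$, almost surely*

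$$|\hat a_n-a_0|\le r\big((1+\varepsilon)\ell_n\big)\qquad\text{for all large } n, \tag{4.1}$$

$$|\hat a_n-a_0|\ge(1-\varepsilon)\,r\big((1-\varepsilon)\ell_n\big)\qquad\text{for infinitely many } n. \tag{4.2}$$

*Moreover, $r(t)/t\to\infty$ as $t\downarrow0$, and hence $\limsup_{n\to\infty}|\hat a_n-a_0|/\ell_n=\infty$ a.s.*

*Remark 2.* The maximum defining $r$ extends over all intercepts. Thus the almost sure rate is governed by the least favourable point of $\Psi$, whereas the limit law involves only its end points.

We need an expansion of the subdifferential $\partial F_n$.

**LEMMA 4.1.** *Under the assumptions of Theorem 4.1, almost surely*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1{n\ell_n}\sup\big\{|g+W_n-n\nabla f(\theta)|:\ \operatorname{dist}(\theta,\Psi)<\delta,\ g\in\partial F_n(\theta)\big\}=0 .$$

**PROOF.** One element of $\partial F_n(\theta)$ is

$$g_n(\theta)=-\sum_{i=1}^ns(Z_i-\theta^TV_i)V_i=-W_n+\sum_{i=1}^n\xi(Z_i,\theta^TV_i)V_i, \tag{4.3}$$

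and $\mathbb E\xi(Z,\theta^TV)V=\nabla f(\theta)$. Since $s$ is monotone, each coordinate of the functions $\xi(Z,\theta^TV)V$ runs through a VC-subgraph class (van der Vaart and Wellner (1996), Lemmas 2.6.15 and 2.6.18). The class is Borel parametrised and has the square integrable envelope $2L|V|$.

For such a class, the upper limit of the supremum of the centred sums, divided by $\sqrt{2n\log\log n}$, is almost surely at most the supremum of the standard deviations (Alexander and Talagrand (1989)). If $\operatorname{dist}(\theta,\Psi)<\delta$, then by (2.1) the variances are at most

$$2L\,\mathbb E|M'(\theta^TV)||V|^2\le C\,\mathbb E\min\{1,\delta|V|\}|V|^2,$$

which tends to zero with $\delta$. This proves the lemma for $g=g_n(\theta)$. Every subgradient is a convex combination of limits of gradients at nearby points (Rockafellar (1970), Theorem 25.6). Since $\nabla f$ is continuous, the bound extends to all of $\partial F_n(\theta)$. □

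**PROOF OF THEOREM 4.1.** Eventually $0\in\partial F_n(\hat\theta_n)$. Lemmas 2.1 and 4.1 therefore give $n\nabla f(\hat\theta_n)=W_n+o(n\ell_n)$ a.s. The increments of $W_n$ have covariance matrix $\sigma^2I$, so $\limsup|W_n|/(n\ell_n)=1$ a.s., and (4.1) follows. Further, by (2.1),

$$|\nabla f(a,0)|\le C|a|\,\mathbb E|V|^2I(|X|>h/|a|)=o(|a|), \tag{4.4}$$

which shows that $r(t)/t\to\infty$.

We turn to (4.2). For large $N$, let $\theta_N^*=(a_N^*,b_N^*)$ attain the maximum $r((1-\varepsilon)\ell_N)$, and let $u_N=a_N^*/|a_N^*|$. Then $\operatorname{dist}(\theta_N^*,\Psi)\to0$ and $|a_N^*|/\ell_N\to\infty$. Put

$$z_N=\nabla f(\theta_N^*)/\ell_N+\tfrac\varepsilon2(u_N,0),$$

so that $|z_N|\le1-\varepsilon/2$. Let $\iota$ be the last unit vector of $\mathbb R^{d+1}$, and let $\eta>0$ be small. Define the piecewise linear path $\varphi_N$ on $[0,2]$ by the nodes

$$\varphi_N(0)=0,\qquad\varphi_N(1)=z_N-3\eta\iota,\qquad\varphi_N(1+\eta)=\varphi_N(2)=z_N+3\eta\iota .$$

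For small $\eta$ we have $\int_0^2|\varphi_N'|^2\le(1-\varepsilon/2+3\eta)^2+36\eta<1$. By Lemma A.1, almost surely there are infinitely many $N$ with

$$\max_{n\le2N}\big|W_n/(N\ell_N)-\varphi_N(n/N)\big|\le\eta/2 .$$

Take a large $N$ of this kind. For $N\le n\le N':=\lceil(1+\eta)N\rceil$, Lemma 4.1 yields

$$\frac{g_n(\theta_N^*)}{N\ell_N}=-\frac\varepsilon2(u_N,0)-\big(\varphi_N(n/N)-z_N\big)+w_n,\qquad|w_n|\le2\eta .$$

The middle term is a multiple of $\iota$. The last coordinate of $g_n(\theta_N^*)$ is positive at $n=N$ and negative at $n=N'$, and by (4.3) it moves in steps of size at most $L$. Hence it has modulus at most $L$ for some $n\in[N,N']$. For this $n$,

$$\begin{aligned}0&\ge F_n(\hat\theta_n)-F_n(\theta_N^*)\ge g_n(\theta_N^*)^T(\hat\theta_n-\theta_N^*)\\&\ge N\ell_N\Big(\frac\varepsilon2\big(|a_N^*|-|\hat a_n|\big)-2\eta\big(|a_N^*|+|\hat a_n|\big)\Big)-L\operatorname{diam}\Theta .\end{aligned}$$

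Since $N\ell_N|a_N^*|\ge N\ell_N^2\to\infty$, we obtain

$$|\hat a_n|\ge\Big(\frac{\varepsilon-4\eta}{\varepsilon+4\eta}-o(1)\Big)\,r\big((1-\varepsilon)\ell_N\big).$$

As $r$ is nondecreasing and $\ell_n\le\ell_N$, a sufficiently small $\eta$ gives (4.2). □

*Remark 3.* The strong convergence can be arbitrarily slow. Given $\zeta_n\downarrow0$, choose a standardised, everywhere positive design density with tails so light that $\mathbb E|V|^2I(|X|>h/\sqrt{\zeta_n})\le\ell_n$ for large $n$. Then (4.4) gives $r(\ell_n/2)\ge\sqrt{\zeta_n}$ for large $n$. By (4.2), $\limsup|\hat a_n-a_0|/\zeta_n=\infty$ a.s.

For polynomial tails the rate and the constant are explicit.

**COROLLARY 4.1.** *Let the assumptions of Theorem 4.1 be satisfied with $d=1$. Assume that $\mathbb P\{X>x\}\sim\mathbb P\{X<-x\}\sim c_0x^{-\alpha}$ as $x\to\infty$, where $c_0>0$ and $\alpha>2$. Put*

$$K(b)=\frac{c_0\alpha}{\alpha-1}\int|v-b|^{1-\alpha}\,\mathrm dM'(v),\qquad K=\inf_{|b|<h}K(b).$$

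*Then*

$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/(2\alpha-2)}|\hat a_n-a_0|=\Big(\frac\sigma K\Big)^{1/(\alpha-1)}\qquad a.s.$$

**PROOF.** The function $m(x)=\mathbb EXI(X>x)$ is nonnegative, and $m(x)\sim\frac{c_0\alpha}{\alpha-1}|x|^{1-\alpha}$ as $|x|\to\infty$. The measure $\mathrm dM'$ is finite, has no atoms and is carried by $\{|v|\ge h\}$. By Fubini's theorem,

$$|\partial_af(a,b)|=\int m\big((v-b)/a\big)\,\mathrm dM'(v)\qquad(a\ne0).$$

For fixed $|b|<h$ and $a\to0$ this is equivalent to $K(b)|a|^{\alpha-1}$, while $\partial_bf(a,b)=O(|a|^\alpha)$. Hence $r(t)\ge(1-o(1))(t/K)^{1/(\alpha-1)}$.

Conversely, if $(a,b)\to(0,\tilde b)\in\Psi$ with $a\neq0$, Fatou's lemma gives $\liminf|a|^{1-\alpha}|\partial_af(a,b)|\ge K(\tilde b)$. Here $K(\pm h)=\infty$ by (2.1), since $\alpha>2$. We apply this along convergent subsequences of the points attaining $r(t)$ and find that $r(t)\sim(t/K)^{1/(\alpha-1)}$. Now Theorem 4.1 gives the result. □

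## 5. Designs with light tails

Now the number $k$ of groups is arbitrary.

**CONDITION $\mathcal W$.** There is a continuous, strictly increasing function $\Lambda$ on $[0,\infty)$, regularly varying with index $\beta>0$, such that $-\log\mathbb P\{u^TX>x\}/\Lambda(x)\to1$ as $x\to\infty$, uniformly in unit vectors $u$.

For large $t$ and $n$ define $x(t)=\Lambda^{-1}(\log t)$ and $x_n=x(\sqrt n)$. Then $x_n=(\log n)^{1/\beta+o(1)}$ and $x_{2n}/x_n\to1$.

**THEOREM 5.1.** *Suppose that Conditions $\mathcal M$, $\mathcal D$ and $\mathcal W$ are satisfied.*

(a) *If $\sum_nn^{-1}x_n^{2-k}=\infty$, then $\limsup_{n\to\infty}x_n|\hat a_n-a_0|=h$ a.s.*

(b) *If $\sum_nn^{-1}x_n^{2-k}<\infty$, then $|\hat a_n-a_0|\le n^{-1/2+o(1)}$ a.s.*

(c) *Let $0<y_n\uparrow\infty$ and $\limsup y_n/x_n<1$. Then*

$$\mathbb P\big\{\sqrt n\,|\hat a_n-a_0|\ge\exp\Lambda(y_n)\ \text{ infinitely often}\big\}$$

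*equals one if $\sum_nn^{-1}y_n^{2-k}=\infty$, and zero otherwise.*

**THEOREM 5.2.** *Let the assumptions of Theorem 5.1 be satisfied, let $A$ be the limit from Theorem 3.1, and put*

$$\gamma=\frac{2^k\,\Gamma((d+k)/2)}{k!\,\pi^{k/2}\,\Gamma(d/2)\sqrt{p_1\cdots p_k}} .$$

(a) *For every $q>0$, $\ \mathbb E|\hat a_n-a_0|^q\sim\gamma h^qx_n^{-q-k}$ as $n\to\infty$.*

(b) *$\mathbb P\{|A|>t\}\sim\gamma\,x(t)^{-k}$ as $t\to\infty$. In particular, $\mathbb E|A|^q=\infty$ for every $q>0$.*

*Remark 4.* The loss and the error distribution enter these formulas only through $h$. The slow rates are a property of the estimator rather than of the model: if $\mathbb EZ^2<\infty$, the least squares slope obeys the classical law of the iterated logarithm.

We prepare the proofs by two lemmas. Let $Q_n=|T_n|/\|S_n\|$, with $Q_n=\infty$ if $S_n=0$, and let $\tau(x)=\inf_{|u|=1}\mathbb P\{u^TX>x\}$. As $x\to\infty$,

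$$\tau(x)=\exp\big(-(1+o(1))\Lambda(x)\big),\qquad\mathbb E|X|^2I(|X|>x)\le\exp\big(-(1+o(1))\Lambda(x)\big). \tag{5.1}$$

To see the second relation, note that $|X|>x$ implies $u^TX>(1-\delta)x$ for some $u$ in a finite set of unit vectors depending only on $\delta$. This gives the bound for $\mathbb P\{|X|>x\}$. Hence $X$ has all moments, and Hölder's inequality applies.

The first lemma is deterministic. It holds on the almost sure event that all $R(Z_i,\cdot)$ vanish on $[-h,h]$.

**LEMMA 5.1.** *Let $\theta=(a,b)$ minimise $F_n$ on $\mathbb R^{d+k}$, and put $v_i=\theta^TV_i$ and $\bar b=\max_j|b_j|$. There are subgradients $\xi_i$ of $R(Z_i,\cdot)$ at $v_i$ such that*

$$h\sum_{i=1}^n|\xi_i|\le|\theta||W_n|, \tag{5.2}$$

$$(h-\bar b)\|S_n\|\le|a||T_n|, \tag{5.3}$$

*and, for every $x>0$ with $|a|<h/x$,*

$$|T_n|\le x\|S_n\|+2\sum_{i=1}^n|\xi_i||X_i|I(|X_i|>x). \tag{5.4}$$

**PROOF.** Since $0\in\partial F_n(\theta)$, there are subgradients with $\sum_i\xi_iV_i=W_n$, that is,

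$$\sum_i\xi_iX_i=T_n,\qquad\sum_{i:J_i=j}\xi_i=S_n^{(j)}\quad(j=1,\dots,k).$$

If $\xi_i>0$ then $v_i\ge h$, and if $\xi_i<0$ then $v_i\le-h$. Thus $\xi_iv_i\ge h|\xi_i|$, and summation gives (5.2). It also follows that $\xi_ia^TX_i\ge(h-\bar b)|\xi_i|$. Since $\sum_i|\xi_i|\ge\|S_n\|$, this proves (5.3) for $\bar b\le h$. For $\bar b>h$, (5.3) is trivial.

Let $|a|<h/x$, and choose $e_j=\pm1$ with $e_jb_j=|b_j|$. If $J_i=j$ and $|X_i|\le x$, then $e_jv_i>-h$ and hence $e_j\xi_i\ge0$. So within each group these $\xi_i$ have a common sign, and

$$\sum_i|\xi_i|I(|X_i|\le x)\le\|S_n\|+\sum_i|\xi_i|I(|X_i|>x).$$

Inserting this in $|T_n|\le\sum_i|\xi_i||X_i|$, we obtain (5.4). □

**LEMMA 5.2.** *Let the assumptions of Theorem 5.1 be satisfied and $\delta_n=\sqrt{\log n/n}$. There are events $\Omega_n$ with $\mathbb P(\Omega_n^c)=O(n^{-2})$ on which $\hat\theta_n$ minimises $F_n$ on $\mathbb R^{d+k}$ and*

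$$\max_j|\hat b_{nj}|\le h+C\delta_n,\qquad|\hat a_n|\,\tau\big(1+\min\{Q_n,h/|\hat a_n|\}\big)\le C\delta_n, \tag{5.5}$$

*the last product being zero if $\hat a_n=0$. Moreover, for each $\varepsilon\in(0,1)$ there is an $\eta>0$ such that for large $n$, on $\Omega_n$,*

$$|\hat a_n|\le\frac h{(1-\varepsilon)x_n},\qquad\text{and}\qquad|\hat a_n|\le n^{-\eta}\ \text{ if }\ Q_n\le(1-\varepsilon)x_n. \tag{5.6}$$

**PROOF.** Let $\Omega_n$ be the event that $\hat\theta_n$ is interior to $\Theta$, that $|W_n|\le Cn\delta_n$, and that the empirical means of all functions

$$I(J=j,\ u^TX>y)\,|\xi(Z,v)|\qquad(j\le k,\ |u|=1,\ y,v\in\mathbb R)$$

differ from their expectations by at most $C\delta_n$. We check that for large $C$ each requirement fails with probability $O(n^{-2})$.

By the fourth moment inequality, $\sum_i|V_i|^2\le Cn$ outside an event of probability $O(n^{-2})$. In that case $F_n/n$ has a bounded Lipschitz constant. The same inequality, applied on a finite net, then shows that $F_n>0=F_n(0)$ on the boundary of $\Theta$, again outside an event of probability $O(n^{-2})$. The bound for $W_n$ follows from Hoeffding's inequality conditionally on the $V_i$. The displayed class is uniformly bounded and has polynomial uniform covering numbers, so the last requirement follows from Theorem 2.14.9 of van der Vaart and Wellner (1996).

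On $\Omega_n$ we apply Lemma 5.1 to $\hat\theta_n=(a,b)$. By (5.2), $\sum_i|\xi_i|\le Cn\delta_n$. Write $a=|a|u$ with $|u|=1$, and choose $j$ and $e=\pm1$ with $eb_j=\bar b$. Suppose that $y\in\mathbb R$ and $0<t\le\operatorname{diam}\Theta$ satisfy $\bar b+y|a|\ge h+t$. If $J_i=j$ and $eu^TX_i>y$, then $ev_i\ge h+t$. By monotonicity of subgradients, $|\xi_i|\ge|\xi(Z_i,e(h+t/2))|$. Summing over these $i$, we get

$$Cn\delta_n\ge np_j\tau(y)\,|M'(e(h+t/2))|-Cn\delta_n .$$

Hence $t\,\tau(y)\le C\delta_n$ by (2.1).

If $\bar b>h$, the choice $y=0$, $t=\bar b-h$ gives the first part of (5.5). If $a\ne0$, we choose $t=|a|$ and $y=1+(h-\bar b)/|a|$. By (5.3), $y\le1+\min\{Q_n,h/|a|\}$, which gives the second part.

Finally, if $\min\{Q_n,h/|a|\}\le(1-\varepsilon)x_n$, then (5.1) and (5.5) imply

$$|a|\le n^{-1/2+(1-\varepsilon)^\beta/2+o(1)}\le n^{-\eta}.$$

For large $n$ this is incompatible with $h/|a|\le(1-\varepsilon)x_n$. Both parts of (5.6) follow. □

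**PROOF OF THEOREM 5.1.** By the Borel–Cantelli lemma, $\Omega_n$ occurs for all large $n$. We write $N=2^m$ and $I_m=(N/2,N]$. For a monotone positive sequence $(y_n)$, the series $\sum_nn^{-1}y_n^{2-k}$ and $\sum_my_{2^m}^{2-k}$ converge or diverge together.

(a) The upper bound is contained in (5.6). For the lower bound let $\varepsilon\in(0,1)$ and $x=(1+\varepsilon)x_N$. By (5.1), the variable

$$U_m=\sum_{i\le N}|X_i|I(|X_i|>x)$$

has mean $O(N^{1/2-\eta})$ for some $\eta>0$. Hence $U_m=o(\sqrt N)$ a.s. By Lemma A.2(a) with $z_m=x_N$, for infinitely many $m$ there is an $n\in I_m$ with $|T_n|\ge\sqrt n$ and $|T_n|\ge2x\|S_n\|$. If $|\hat a_n|<h/x$ at such a time, then (5.4) gives $\sqrt n/2\le4LU_m$, which is false for large $m$. Since $x_N/x_n\to1$ on $I_m$, we get $\limsup x_n|\hat a_n|\ge h/(1+\varepsilon)$.

(b) By Lemma A.2(b), $Q_n=o(x_n)$ a.s. The assertion follows from (5.1) and (5.5).

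(c) *Convergent case.* Here $k\ge3$. Let $z_m=y_{N/2}$. The terms $z_m^{2-k}$ are monotone and summable, so $mz_m^{2-k}\to0$. Therefore $\log\log n=o(\Lambda(y_n))$. By Lemma A.2(b), $1+Q_n\le y_n/2$ for large $n$. Now (5.5) shows that eventually

$$\sqrt n|\hat a_n|\le C\sqrt{\log n}\,\exp\big((2^{-\beta}+o(1))\Lambda(y_n)\big)<\exp\Lambda(y_n).$$

*Divergent case.* Fix $0<\kappa<\min\{1/k,1/\beta\}$ and let $z_m=\max\{y_N,m^\kappa\}$. Then $\sum_mz_m^{2-k}=\infty$. This is clear if $k\le2$ or if $z_m=y_N$ for all large $m$. Otherwise $mz_m^{2-k}\ge1$ infinitely often, which excludes convergence of a series with decreasing terms. Put

$$t_m=2N^{-1/2}\exp\Lambda(z_m),\qquad x=3^{1/\beta}z_m,\qquad w_i=h+t_m(1+|X_i|).$$

Since $\limsup z_m/x_N<1$, we have $t_m\le N^{-\eta}<h/x$ for some $\eta>0$ and large $m$. Since $\Lambda(z_m)\ge m^{\kappa\beta/2}$ for large $m$, we also have $\delta_n=o(t_m)$ on $I_m$. Let

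$$U_m'=\sum_{i\le N}\big(\xi(Z_i,w_i)-\xi(Z_i,-w_i)\big)|X_i|I(|X_i|>x).$$

This variable is nonnegative, and by (2.1) and (5.1),

$$\mathbb EU_m'\le CNt_m\,\mathbb E|X|^2I(|X|>x)\le\sqrt N\exp\big(-(2+o(1))\Lambda(z_m)\big).$$

The exponential factor is summable in $m$, so $U_m'=o(\sqrt N)$ a.s.

Suppose that $n\in I_m$ is large and $|\hat a_n|<t_m$. By (5.5), $|\hat\theta_n^TV_i|<w_i$ for all $i$. Hence the subgradients in Lemma 5.1 satisfy $|\xi_i|\le\xi(Z_i,w_i)-\xi(Z_i,-w_i)$, and (5.4) gives

$$|T_n|\le x\|S_n\|+2U_m'=x\|S_n\|+o(\sqrt n).$$

By Lemma A.2(a) this fails for infinitely many $n$. For these $n$ we have $|\hat a_n|\ge t_m\ge n^{-1/2}\exp\Lambda(y_n)$. □

**PROOF OF THEOREM 5.2.** The $\ell_1$-ball of radius $t$ in $\mathbb R^k$ has volume $(2t)^k/k!$. The density of $S$ is bounded and continuous, with value $(2\pi\sigma^2)^{-k/2}(p_1\cdots p_k)^{-1/2}$ at zero. Further, $\mathbb E|T|^k=(2\sigma^2)^{k/2}\Gamma((d+k)/2)/\Gamma(d/2)$. Conditioning on $T$ and dominated convergence therefore give

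$$\mathbb P\{|T|\ge x\|S\|+w\}\sim\gamma x^{-k}\qquad\text{as } x\to\infty,\ w\to0, \tag{5.7}$$

where $w$ may have either sign.

(a) By Yurinskii's coupling (Pollard (2002), Chapter 10, Theorem 10), $W_n/\sqrt n$ and $(T,S)$ can be constructed so that their distance exceeds $n^{-1/10}$ with probability $O(n^{-1/5}\log n)$. Hence (5.7) remains true for $W_n/\sqrt n$ in place of $(T,S)$ when $x$ is a constant multiple of $x_n$. By (5.6),

$$\mathbb E|\hat a_n|^q\le O(n^{-2})+n^{-\eta q}+\Big(\frac h{(1-\varepsilon)x_n}\Big)^q\,\mathbb P\{|T_n|\ge(1-\varepsilon)x_n\|S_n\|\}.$$

The right hand side is equivalent to $\gamma h^q((1-\varepsilon)x_n)^{-q-k}$.

For the lower bound let $x=(1+\varepsilon)x_n$. By (5.1) and Markov's inequality there is an $\eta\in(0,1)$ such that $4L\sum_{i\le n}|X_i|I(|X_i|>x)<n^{1/2-\eta}$ with probability $1-O(n^{-\eta})$. Thus (5.4) yields

$$\mathbb P\{|\hat a_n|\ge h/x\}\ge\mathbb P\{|T_n|\ge x\|S_n\|+n^{1/2-\eta}\}-O(n^{-\eta})\sim\gamma x^{-k}.$$

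Letting $\varepsilon\downarrow0$ proves (a).

(b) The event $\{\|S\|>\log t\}$ has probability $o(x(t)^{-k})$. We work on its complement and take $t$ large.

Let $|A|>t$, $u=A/|A|$ and $y=(1-\varepsilon)x(t)$. If $c_j^*>-y|A|$ for some $j$, then (3.1) and (5.1) give $|S^{(j)}|\ge C^{-1}t\,\tau(y+1)>\log t$, a contradiction. Hence each $\omega_j(x)$ vanishes unless $e_ju^Tx>y$. By (3.1),

$$|T|\ge u^TT\ge(1-\varepsilon)x(t)\|S\|.$$

Now let $|A|\le t$ and $y=(1+\varepsilon)x(t)$. By (3.1) and Jensen's inequality, $c_j^*\le C\log t$, so that $\omega_j(x)\le Ct(1+|x|)$. Using (3.1) and (5.1) again, we find an $\eta>0$ such that

$$|T|\le y\|S\|+Ct\,\mathbb E|X|^2I(|X|>y)<(1+\varepsilon)x(t)\|S\|+t^{-\eta}.$$

These two implications and (5.7) prove (b). □

We close with two examples.

*Example 1.* Let $X$ be standard normal in $\mathbb R^d$. Then $\Lambda(x)=x^2/2$ and $x_n=\sqrt{\log n}$, and the series in Theorem 5.1(a) diverges if and only if $k\le4$. For these $k$,

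$$\limsup_{n\to\infty}\sqrt{\log n}\,|\hat a_n-a_0|=h\qquad\text{a.s.}$$

For $k\ge5$ and $0<\nu<1$, the inequality $\sqrt n|\hat a_n-a_0|\ge\exp((\log n)^\nu)$ holds infinitely often, almost surely, if and only if $\nu\le2/(k-2)$. For every $k$ the mean squared error is equivalent to $\gamma h^2(\log n)^{-1-k/2}$. In Example 7 of Lachout *et al.* (2005) we have $d=k=1$, $h=\frac12$ and $\gamma=2/\pi$, which gives (1.1).

*Example 2.* Let $\Lambda(x)$ be a multiple of $x^\beta$. Then the almost sure rate is $(\log n)^{-1/\beta}$ for $k\le2+\beta$, and $n^{-1/2+o(1)}$ for $k>2+\beta$. For a Laplace covariate the change thus takes place between three and four groups.

## Appendix

Conditions $\mathcal M$ and $\mathcal D$ are assumed here. The first lemma is a version of the lower half of Strassen's (1964) theorem in which the target path may depend on $N$. The usual proof carries over.

**LEMMA A.1.** *Let $k=1$. Let $\varphi_N:[0,2]\to\mathbb R^{d+1}$ be nonrandom and absolutely continuous, with $\varphi_N(0)=0$ and $\int_0^2|\varphi_N'|^2\le\mu<1$. Then*

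$$\liminf_{N\to\infty}\max_{n\le2N}\big|W_n/(N\ell_N)-\varphi_N(n/N)\big|=0\qquad a.s.$$

**PROOF.** By the invariance principle for i.i.d. vectors with finite variance (Philipp (1979)), we may assume that $W_n=\sigma B(n)+o(n\ell_n)$ a.s., where $B$ is a standard Brownian motion. Put $B_N(t)=B(Nt)/\sqrt{2N\log\log N}$. Fix $\eta>0$ and an integer $q\ge3$. For $N=q^m$, the events

$$\sup_{2/q\le t\le2}\big|B_N(t)-B_N(2/q)-\varphi_N(t)+\varphi_N(2/q)\big|\le\eta$$

are independent. By the Cameron–Martin formula and Jensen's inequality, their probabilities are at least

$$\exp(-\mu\log\log N)\ \mathbb P\Big\{\sup_{t\le2}|B(t)|\le\eta\sqrt{2\log\log N}\Big\}\ge C^{-1}m^{-\mu}.$$

Hence infinitely many of them occur. On $[0,2/q]$ we have $|\varphi_N|\le2/\sqrt q$ and, by the law of the iterated logarithm, $|B_N|\le2/\sqrt q$ for large $N$. So the lower limit is at most $\eta+4/\sqrt q$, which can be made arbitrarily small. □

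**LEMMA A.2.** *Let $\mathbb E|X|^4<\infty$ and $I_m=(2^{m-1},2^m]$. Let $0<z_m\uparrow\infty$ grow at most polynomially in $m$.*

(a) *If $\sum_mz_m^{2-k}=\infty$, then almost surely, for every $K>0$, there are infinitely many $m$ such that $|T_n|\ge\max\{\sqrt n,\,Kz_m\|S_n\|\}$ for some $n\in I_m$.*

(b) *If $\sum_mz_m^{2-k}<\infty$, then $\max_{n\in I_m}Q_n=o(z_m)$ a.s.*

**PROOF.** Sums of centred i.i.d. vectors with finite fourth moments can be approximated by a Brownian motion with almost sure error $o(n^{1/4})$ (Einmahl (1989)). Since $T_n$ and $S_n$ are uncorrelated, we may assume that

$$T_n=\sigma B_1(n)+o(n^{1/4}),\qquad S_n=\sigma\operatorname{diag}(\sqrt{p_j})\,B_2(n)+o(n^{1/4}).$$

Here $B_1$ and $B_2$ are independent standard Brownian motions in $\mathbb R^d$ and $\mathbb R^k$. For $n\in I_m$, the errors and the oscillations of $B_1,B_2$ on $[n-1,n]$ are $o(\sqrt n/z_m)$.

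(a) Let $\psi(t)=1/z_m$ on $I_m$. Almost surely there are times $t_l\to\infty$ with $|B_2(t_l)|\le\sqrt{t_l}\,\psi(t_l)$. For $k\le2$ this follows from recurrence. For $k\ge3$ it follows from the test of Dvoretzky and Erdős (1951): for nonincreasing $\psi$, such times exist almost surely if and only if $\sum_m\psi(2^m)^{k-2}=\infty$.

Given $B_2$, the $t_l$ can be chosen as fixed numbers. For each $K$ the events $\{|B_1(t_l)|\ge K\sqrt{t_l}\}$ have the same positive probability. By the zero-one law, $\limsup_l|B_1(t_l)|/\sqrt{t_l}=\infty$ a.s. Taking $n=\lceil t_l\rceil$ proves (a).

(b) Here $k\ge3$. A Brownian motion started at $x$ hits the ball of radius $t$ about the origin with probability at most $(t/|x|)^{k-2}$, and $\mathbb E|B_2(1)|^{2-k}<\infty$. By scaling and independence, for $N=2^m$ and each $K>0$,

$$\mathbb P\Big\{\inf_{t\ge N/2}|B_2(t)|\le\frac K{z_m}\Big(\sqrt N+\sup_{t\le N}|B_1(t)|\Big)\Big\}\le C(K/z_m)^{k-2}.$$

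By the Borel–Cantelli lemma, $\max_{n\in I_m}Q_n\le Cz_m/K$ for large $m$, where $C$ does not depend on $K$. This proves (b). □
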